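\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\usepackage{cleveref}
\crefname{assumption}{Assumption}{Assumptions}
\Crefname{assumption}{Assumption}{Assumptions}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\SE}{\ensuremath{\mathrm{SE}(3)}}
\newcommand{\se}{\mathfrak{se}(3)}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\Gnorm}[1]{\lVert#1\rVert_{G}}
\newcommand{\Hnorm}[1]{\lVert#1\rVert_{H_n}}
\newcommand{\lmin}{\lambda_{\min}}
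\newcommand{\bi}{\mathbf{i}}
\newcommand{\bj}{\mathbf{j}}
\newcommand{\bk}{\mathbf{k}}

\title{\bf Sharp Sample-Size Thresholds for the Stability Radius\\
in $\SE$ Pose Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many features are needed for the stability radius
$O(\sigma/\sqrt{n\lmin})$ of least-squares camera pose estimation to hold, where
$\lmin$ is the smallest observable eigenvalue of the Gauss--Newton curvature.
Feng, Kao and Yu proved this radius for $n\gtrsim\sigma^{2}\lmin^{-3}$. We prove
it for $n\gtrsim\sigma^{2}\lmin^{-1}$, that is, as soon as the radius is below a
constant and the sample is large enough to see the scene. The constants are the
same for all scenes with bounded field of view and depth bounded below, however
close to a critical configuration. The proof rests on a deterministic barrier
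inequality for the perspective camera: on every path that moves the pose by $r$
in the observable directions, the image is displaced at some point by at least
$c\,r\sqrt{\lmin}$. General smooth models have no such property. Local uniqueness
and the influence-function expansion hold from a second threshold,
$n\gtrsim\sigma^{2}\lmin^{-2}$. Explicit three-point scenes show that both
exponents are optimal.
\end{abstract}

\section{Introduction}
\label{sec:intro}

The accuracy of a camera pose fitted to $n$ image features is usually read from
the curvature $H=\E[J^{\top}WJ]$ of the reprojection loss. Linearization predicts
an error of order $\sigma/\sqrt{n\lmin}$, where $\sigma$ is the noise level and
$\lmin$ is the smallest positive eigenvalue of $H$. The prediction is of most
interest when $\lmin$ is small, and this is also when linearization is least
reliable. One therefore wants to know from which sample size it is true.

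Feng, Kao and Yu~\cite[Theorem~3]{fky} gave a finite-sample answer. With
probability $1-2\delta$, the estimating equation has a root within
$C\sigma\sqrt{\log(12/\delta)/(n\lmin)}$ of the true pose, unique in a ball of
radius of order $\lmin$, provided that
\begin{equation}
\label{eq:old}
n\;\gtrsim\;\big(\sigma^{2}\lmin^{-3}+(1+\sigma^{2})\lmin^{-2}\big)\log(12/\delta).
\end{equation}
Their constants depend on a leverage bound $\kappa$, which is always
$O(1/\lmin)$ and is $O(1)$ for well-spread scenes. The radius itself is small
once $n\gg\sigma^{2}/\lmin$, so \eqref{eq:old} leaves a gap of $\lmin^{-2}$.
We close this gap. Our results are as follows.

\begin{enumerate}
\item \textbf{The stability radius at the optimal threshold.}
The same radius holds once
\[
n\;\gtrsim\;\big(\kappa+\sigma^{2}\lmin^{-1}\big)\log(12/\delta),
\]
with constants that do not depend on $\kappa$ (\cref{thm:stability}(i)). It
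bounds the whole basin of the loss around the true pose, and this basin contains
a local minimizer. For invertible $H$ and a coarse prior pose, the data determine
a list of boundedly many poses, one of which attains the radius (\cref{cor:list}).

\item \textbf{A barrier inequality for every scene.}
Along any observable path from the true pose to distance $r$, the
root-mean-square image displacement reaches $c\,r\sqrt{\lmin}$
(\cref{thm:barrier}). Taylor's theorem gives this for $r\lesssim\sqrt{\lmin}$. We
prove it up to a constant radius, through a normal form that is uniform over all
scenes (\cref{prop:normal}). This is the main step. It uses the geometry of the
camera, and smoothness alone cannot give the threshold $\lmin^{-1}$
(\cref{rem:generic}).

\item \textbf{A separate threshold for uniqueness and influence.}
For $n\gtrsim(\kappa+\sigma^{2}\lmin^{-2})\log(12/\delta)$ the root is unique in
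a ball of radius of order $\sqrt{\lmin}$, and to first order it is the average of
the per-feature influences (\cref{thm:stability}(ii)).

\item \textbf{Sharpness.}
Below the first threshold there may be no root in a fixed ball. Below the second,
uniqueness and the influence expansion both fail. The orders of the stability
radius and of the uniqueness radius are also optimal (\cref{thm:sharp}).
\end{enumerate}

\paragraph{Organization.}
Earlier work is discussed in \cref{sec:related} and the model is set up in
\cref{sec:prelim}. \Cref{sec:normal,sec:barrier} are deterministic and prove the
normal form and the barrier inequality. The statistical results are in
\cref{sec:stability} and the lower bounds in \cref{sec:sharp}.
\Cref{sec:discussion} states what is not covered.

\section{Related work}
\label{sec:related}

\paragraph{Guarantees for pose estimation.}
The closest result is the stability theorem of~\cite{fky}. We take from that
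paper the model, the observable subspace and the leverage condition. Zeng et
al.~\cite{cpnp} construct a consistent perspective-$n$-point estimator, with an
analysis that is asymptotic in $n$. Chen, Eaton and Rosen~\cite{pnpstar} show that
a semidefinite relaxation recovers the maximum likelihood pose for data in a
neighborhood of the noiseless image of a noncritical scene. Our concern is
uniformity as the scene degenerates.

\paragraph{Finite-sample theory of M-estimators.}
Expansions in the norm of the Fisher information were developed by
Spokoiny~\cite{spokoiny12,spokoiny24}, and by Ostrovskii and Bach~\cite{ob} for
self-concordant losses. They work where the loss is close to a quadratic. The
proof of \cref{thm:stability}(ii) follows this approach, and we claim no novelty
for its method. Part~(i) covers a range in which the quadratic approximation is
false. For singular Fisher information, Wang and Hao~\cite{wanghao} prove
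H\"older-$\frac12$ stability under a second-order coercivity hypothesis. A related
coercivity appears in \eqref{eq:Q} below, where it is proved for the camera and
not assumed.

\paragraph{Critical configurations.}
The three-point problem is singular on the danger cylinder~\cite{thompson}, and
Sun, Li and Li~\cite{sun} stratify its singular solutions by multiplicity.
Condition numbers of minimal problems are studied in~\cite{fkk}. Our second
lower-bound example lies near the danger cylinder. The upper bound uses no
classification of singularities. It does use two classical devices: Cayley
coordinates, applied to this problem for instance in~\cite{dls}, and the elliptic
trammel, in which two points of a rigid body slide on two lines (see~\cite{cm}).

\paragraph{Bernstein inequalities.}
Algebraic functions of bounded degree obey Bernstein inequalities like those for
polynomials, by work of Fefferman and Narasimhan~\cite{fn} and of Roytwarf and
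Yomdin~\cite{ry}. \Cref{lem:bernstein} is a simple instance. We include a proof of
the form that we use.

\section{Preliminaries}
\label{sec:prelim}

\paragraph{Group and algebra.}
Fix a metric $G$ on $\se\cong\R^{6}$, and let $|\cdot|$ be the Euclidean or
Hermitian norm. We use the frame of the true camera as world frame, so that
$g^{*}=I$; another choice only changes $G$. The pose $\exp(\xi)$, with
$\xi=(\rho,\phi)$, sees a point $X$ at $\exp(-\xi)X=:RX+t$.

\paragraph{Measurement model.}
The data are $z_{k}=\pi(X_{k})+\eta_{k}$, $k=1,\dots,n$, where
$\pi(p)=(p_{1}/p_{3},p_{2}/p_{3})$. For a fixed positive-definite weight $W$, put
$\tilde\eta_{k}=W^{1/2}\eta_{k}$ and
\[
f_{X}(\xi)=W^{1/2}\big(\pi(RX+t)-\pi(X)\big).
\]
Then $f_{X}'(0)=-W^{1/2}J$, where $J$ is the Jacobian of the residual. With
$f=(f_{X_{k}})_{k}$ and $\langle a,b\rangle_{n}=\frac1n\sum_{k}a_{k}^{\top}b_{k}$,
and with $\norm{a}_n^2=\frac1n\sum_k|a_k|^2$, the loss is
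$L_{n}(\xi)=\tfrac12\norm{\tilde\eta-f(\xi)}_{n}^{2}$.

\paragraph{Curvature and reprojection distance.}
A \emph{scene} is a probability measure $\mu$ on
\[
\mathcal X=\{X\in\R^{3}:\ X_{3}\ge1,\ |X|\le\Omega X_{3}\},
\]
where $\Omega\ge1$ bounds the field of view. There is no upper bound on depth.
The curvature and the \emph{reprojection distance} of the scene are
\[
H=\int J^{\top}WJ\,d\mu,\qquad
D_{\mu}(\xi)=\Big(\int|f_{X}(\xi)|^{2}\,d\mu\Big)^{1/2}.
\]
The observable subspace is $O=(\ker H)^{\perp_{G}}$, and $\lmin$ is the smallest
positive eigenvalue of $G^{-1}H$. For the empirical scene we write $H_{n}$ and
$D_{n}=\norm{f}_{n}$. A \emph{root} is a stationary point of $L_{n}$ restricted to
$O$. When $H$ is invertible, the roots near $0$ are exactly the solutions of the
usual estimating equation $\sum_{k}J_{k}^{\top}Wr_{k}=0$.

\begin{assumption}[Regularity]
\label{as:reg}
(B1) The features are i.i.d.\ from a scene $\mu$, and
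$J^{\top}WJ\preceq\kappa H$ almost surely.
(B2) The $\tilde\eta_{k}$ are independent of each other and of the features, and
$\E\exp(a^{\top}\tilde\eta_{k})\le\exp(K^{2}\sigma^{2}|a|^{2}/2)$ for all
$a\in\R^{2}$, where $K\sigma>0$.
\end{assumption}

For features in front of the camera this asks no more than~\cite{fky}. Indeed $J$
has entries $1/X_{3}$ and $\pm(1+\pi_{i}(X)^{2})$, so the bound on $J$ assumed
there places the features in a set $\mathcal X$ after a change of the unit of
length. The leverage condition always holds with $\kappa=C/\lmin$.

\paragraph{Conventions.}
A quantity is \emph{uniform} if it is controlled by $\Omega$, $G$ and $W$ alone.
The letters $c,C$ denote uniform positive constants, and $a\asymp b$ means
$cb\le a\le Cb$. In particular, these constants never depend on the scene.
``Near $0$'' means on a ball of uniform radius. We let $r_{0}$ be a uniform radius
small enough for the finitely many local statements below. The $f_{X}$ are then
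holomorphic and uniformly bounded on the complex ball $\Gnorm{\xi}<2r_{0}$; see
\eqref{eq:rational}.

\section{A normal form for the reprojection distance}
\label{sec:normal}

We apply Gaussian elimination with complete pivoting to the nonlinear residuals.
The aim is to show that pivots are available until at most two variables remain,
and to describe what is left.

\subsection{Elimination}

\begin{definition}[Charts and systems]
A \emph{chart} is a $C^{2}$ map $\R^{d}\to\R^{d}$, defined near $0$ and fixing
$0$, whose $C^{2}$ norm and inverse derivative at $0$ are uniformly bounded. A
\emph{system} in $d$ variables is a bounded holomorphic map $F$ from a ball of
uniform radius $\varrho\le1$ about $0\in\CC^{d}$ to $\CC^{m}$, with $d,m\le C$,
such that $F(0)=0$, $F$ is real at real points, and its real graph is
semialgebraic, described by at most $C$ polynomials of degree at most $C$. We
write $\norm{F}_{\infty}$ for the supremum of $|F|$ on the complex ball.
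\end{definition}

After shrinking radii uniformly, charts are uniformly bi-Lipschitz, and their
inverses and compositions are charts. The size $\norm{F}_{\infty}$ of a system may
be arbitrarily small.

\begin{lemma}[Elimination]
\label{lem:elim}
Let $F$ be a system in $d$ variables with $\norm{F}_{\infty}\le M$, $M>0$. Let
$\varphi=a^{\top}F$, for a real unit vector $a$, satisfy
$|\nabla\varphi(0)|\ge cM$, and put $\nu=\nabla\varphi(0)/|\nabla\varphi(0)|$.
Near $0$, the complex zero set of $\varphi$ is a graph $y\mapsto y+\chi(y)\nu$
over $\nu^{\perp}$. The restriction $F_{1}(y)=F(y+\chi(y)\nu)$ is a system in
$d-1$ variables with $F_{1}'(0)=F'(0)|_{\nu^{\perp}}$. In the chart
$p=y+(\chi(y)+x)\nu$,
\[
|F(p)|\asymp M|x|+|F_{1}(y)|.
\]
\end{lemma}

\begin{proof}
Cauchy's estimates bound the derivatives of $F/M$ uniformly on the ball of half
the radius. The holomorphic implicit function theorem therefore gives $\chi$ on a
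ball of uniform radius, with uniform bounds, $\chi(0)=0$ and $\chi'(0)=0$. Since
$\chi(y)$ is the unique small solution, it is real for real $y$, and the
Tarski--Seidenberg theorem~\cite{bcr} bounds the complexity of the graph of
$F_{1}$. Near $0$ we have $|\varphi(p)|\asymp M|x|$ and
$|F(p)-F_{1}(y)|\le CM|x|$. Together with $|\varphi|\le|F|$, these give both
inequalities.
\end{proof}

\subsection{Separating rotation from translation}

For $X\in\mathcal X$ write $u=X/|X|$, $q=X/|X|^{2}$ and $P_{u}=I-uu^{\top}$, with
a subscript $X$ when needed. Note that $|q|\le1$. The Cayley coordinates
$(v,\tau)$, defined by
\[
R=(I-v^{\wedge})^{-1}(I+v^{\wedge}),\qquad t=2(I-v^{\wedge})^{-1}\tau,
\]
where $v^{\wedge}p=v\times p$, are related to $\xi$ by a chart.

\begin{lemma}[Three forms of the residual]
\label{lem:forms}
Put
\[
e_{X}=q\times(RX+t),\qquad
E_{X}=P_{u}v+\Phi_{X}(\tau),\qquad
\Phi_{X}(\tau)=\frac{q\times\tau}{1+q\cdot\tau}.
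\]
Then $|f_{X}|\asymp|e_{X}|\asymp|E_{X}|$ for real $\xi$ near $0$.
\end{lemma}

\begin{proof}
Let $u'=(RX+t)/|X|$, so that $e_{X}=u\times u'$. We have
\[
u\times u'=u_{3}u_{3}'\,\big(\pi(u),1\big)\times\big(\pi(u')-\pi(u),0\big)
\]
with $u_{3}\asymp u_{3}'\asymp1$. Since
$|b|\le|(a,1)\times(b,0)|\le\sqrt{1+|a|^{2}}\,|b|$, this gives
$|f_{X}|\asymp|e_{X}|$.

Let $S=I-v^{\wedge}$. Then $Su=u-v\times u$ and
$Su'-Su=2(v\times u+\tau/|X|)$. Expanding the cross products,
\[
\tfrac12\,Su\times Su'=P_{u}v+q\times\tau+(q\cdot\tau)v-(v\cdot\tau)q .
\]
Applying $P_{u}$ to the right side gives $(1+q\cdot\tau)E_{X}$. The left side is
orthogonal to $Su$, which is close to $u$, so $P_{u}$ changes its length by a
bounded factor. Finally, $Su\times Su'=\det(S)\,S^{-\top}e_{X}$.
\end{proof}

\subsection{Motions that fix two image points}

We will need the following condition on a system $F$ in two variables:
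\begin{equation}
\label{eq:Q}
\norm{F}_{\infty}\le C\Big(\norm{F'(0)}+\min_{y\in\R^{2},\,|y|=1}\big|F''(0)[y,y]\big|\Big).
\end{equation}
It says that either $F$ has a pivot, or its quadratic part has full size in
\emph{every} direction.

\begin{lemma}[Two anchors]
\label{lem:anchors}
Let $A\neq B$ be points of $\mathcal X$. There is a family $\Gamma(y)$ of rigid
motions $(R,t)$, for $y\in\R^{2}$ with $|y|<\frac12$, such that:
\begin{enumerate}
\item[(a)] the entries of $\Gamma-I$ form a uniformly bounded system, and both
singular values of $\Gamma'(0)$ are $\asymp1$;
\item[(b)] $e_{A}\circ\Gamma=e_{B}\circ\Gamma=0$;
\item[(c)] for every $X\in\mathcal X$, the system $e_{X}\circ\Gamma$ satisfies
\eqref{eq:Q}.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Construction.}
Choose a right-handed orthonormal frame $(\bi,\bj,\bk)$ in which the line $AB$ is
$d\,\bj+\R\bi$, with $d\ge0$. Choose a unit vector $o\perp\bk$ and $\ell\ge0$ with
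$o\cdot q_{A}=o\cdot q_{B}=\ell$. Put $\bar d=\max(1,d)$. Since $\bar d\le|A|$ and
$\ell\le1/|A|$, we have $\ell\bar d\le1$. Define small angles by
$\sin\theta_{1}=y_{1}/\bar d$ and $\sin\theta_{2}=\ell y_{2}$. The motion
$\Gamma(y)$ first rotates by $\theta_{1}$ about the line $AB$, oriented by $\bi$.
It then applies the trammel motion $p\mapsto Tp+y_{2}\,\bk\times o$, where $T$ is
the rotation by $-\theta_{2}$ about $\R\bk$.

The partial derivatives of $\Gamma$ at $0$, as pairs of linear and angular
velocity, are $(-d\,\bk,\bi)/\bar d$ and $(\bk\times o,-\ell\bk)$. They are
orthogonal and have lengths in $[1,\sqrt2]$. The entries of $\Gamma$ are
polynomials of bounded degree in $y$ and in
$\cos\theta_{i}=(1-\sin^{2}\theta_{i})^{1/2}$. They are uniformly bounded for
complex $|y|<\frac12$, because $d$ enters only through $d\sin\theta_{1}$ and
$d(1-\cos\theta_{1})$. This proves (a).

\emph{The residual of a third point.}
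Write $X=s\,\bi+d\,\bj+h|X|\zeta$, where $h\ge0$ and $\zeta\perp\bi$ is a unit
vector. Put $\zeta'=\bi\times\zeta$ and $\gamma=\zeta\cdot\bk$. By Rodrigues'
formula,
\begin{align*}
\Gamma(y)X={}&\cos\theta_{2}\,X+y_{2}\,\bk\times(o-\ell X)\\
&+h|X|\big[(1-\cos\theta_{2})\gamma\bk+\sin\theta_{1}\,T\zeta'-(1-\cos\theta_{1})T\zeta\big].
\end{align*}
Taking the cross product with $q$ gives
$e_{X}(\Gamma(y))=y_{1}a_{1}+y_{2}a_{2}+h\bar d^{-2}N(y)$, where
\begin{gather*}
a_{1}=\frac{h}{\bar d}\,u\times\zeta',\qquad
a_{2}=(o\cdot q-\ell)\,\bk-\frac{h\gamma}{|X|}\,(o-\ell X),\\
N=\bar d^{2}\,u\times\big[(1-\cos\theta_{2})\gamma\bk+\sin\theta_{1}(T-I)\zeta'-(1-\cos\theta_{1})T\zeta\big].
\end{gather*}
For $X=A$ and $X=B$ we have $h=0$ and $o\cdot q=\ell$, which proves (b). The map
$N$ vanishes to second order at $0$, and $\norm{N}_{\infty}\le C$ because
$\ell\bar d\le1$. Using $\bk\times\zeta'=\gamma\bi$, we find
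\begin{equation}
\label{eq:N2}
N''(0)[y,y]=u\times\big[(\ell\bar d)^{2}\gamma\,y_{2}^{2}\,\bk
-2\ell\bar d\,\gamma\,y_{1}y_{2}\,\bi-y_{1}^{2}\,\zeta\big].
\end{equation}

\emph{The dichotomy.}
Fix a small absolute constant $\epsilon_{0}>0$. If
$\max(|a_{1}|,|a_{2}|)\ge\epsilon_{0}h/\bar d^{2}$, then the first term on the
right of \eqref{eq:Q} suffices. Otherwise $h>0$ and
$|u\times\zeta'|<\epsilon_{0}$. Since $X\cdot\zeta'=-d\gamma$, this forces
\[
d|\gamma|\ge(1-\epsilon_{0})|X|.
\]
The component of $a_{2}$ orthogonal to $\bk$ therefore has length at least
$(1-\epsilon_{0})(h/\bar d)\,|o-\ell P_{\bk}X|$. It follows that
$1-\ell|X|\le|o-\ell P_{\bk}X|\le2\epsilon_{0}$, and so
\[
\ell\bar d\,|\gamma|\ge(1-\epsilon_{0})\,\ell|X|\ge1-3\epsilon_{0}.
\]
Both $\ell\bar d$ and $|\gamma|$ are at most $1$, so both are within
$3\epsilon_{0}$ of $1$. Up to errors $O(\sqrt{\epsilon_{0}})$ we thus have
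$\zeta=\operatorname{sign}(\gamma)\bk$ and $u=\pm\zeta'=\pm\bj$. For a real unit
vector $y$, \eqref{eq:N2} gives
\[
\big|N''(0)[y,y]\big|
=\big|(y_{2}^{2}-y_{1}^{2})\bk-2y_{1}y_{2}\,\bi\big|+O(\sqrt{\epsilon_{0}})
=1+O(\sqrt{\epsilon_{0}})\ge\tfrac12 .
\]
This proves \eqref{eq:Q} in the remaining case.
\end{proof}

\subsection{The normal form}

\begin{proposition}[Normal form]
\label{prop:normal}
For every scene $\mu$ there are a chart $\xi\mapsto(x,y)$ on $\se$, numbers
$M_{i}>0$ and a system $F$ in the variables $y$ such that, near $0$,
\begin{equation}
\label{eq:normal}
D_{\mu}(\xi)\asymp\sum_{i}M_{i}|x_{i}|+|F(y)|,
\end{equation}
and one of the following holds: $F\equiv0$; or $F$ has one variable; or $F$ has
two variables and satisfies \eqref{eq:Q}.
\end{proposition}

\begin{proof}
\emph{Finitely many features.}
Each $|e_{X}|^{2}$ is a quadratic form in the twelve entries of $(R,t)$, and such
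forms lie in a space of dimension $78$. By Carath\'eodory's theorem,
$\int|e_{X}|^{2}d\mu=\sum_{X}w_{X}^{2}|e_{X}|^{2}$ for at most $79$ distinct
points $X\in\mathcal X$ and weights $w_{X}>0$. By \cref{lem:forms},
$D_{\mu}^{2}\asymp\sum_{X}w_{X}^{2}|E_{X}|^{2}$.

\emph{The first anchor.}
Let $A$ be a point of largest weight. Use the chart
$v=x+\omega u_{A}-\Phi_{A}(\tau)$, with $x\perp u_{A}$ and $\omega\in\R$. Then
\[
E_{X}=P_{u}x+\omega P_{u}u_{A}+P_{u}(\Phi_{X}-\Phi_{A}),\qquad E_{A}=x .
\]
Since $w_{X}\le w_{A}$, it follows that
$D_{\mu}\asymp w_{A}|x|+|F_{0}(\omega,\tau)|$, where
\[
F_{0}=\omega b+\Psi(\tau),\qquad
b=(w_{X}P_{u}u_{A})_{X},\qquad
\Psi=\big(w_{X}P_{u}(\Phi_{X}-\Phi_{A})\big)_{X}.
\]
If $A$ is the only point, then $F_{0}\equiv0$ and we are done.

\emph{The second anchor.}
Otherwise let $B$ maximize $w_{X}|q_{X}-q_{A}|$, and put
\[
\Delta=w_{B}(q_{B}-q_{A}),\quad \beta=|\Delta|,\quad
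\beta_{B}=|u_{B}\cdot\Delta|,\quad \alpha=|b|,\quad \alpha_{B}=|b_{B}|.
\]
The function $\Phi$ is Lipschitz in $q$ for $|q|\le1$ and complex
$|\tau|<\frac12$. Hence $\norm{\Psi}_{\infty}\le C\beta$ on that ball. From
$P_{u}(q_{X}-q_{A})=-|q_{A}|P_{u}u_{A}$ we obtain
\begin{equation}
\label{eq:ab}
|q_{A}|\,\alpha\le9\beta,\qquad
\beta^{2}=\beta_{B}^{2}+|q_{A}|^{2}\alpha_{B}^{2}.
\end{equation}
Let $\bk$ be a unit vector orthogonal to $A$ and $B$. The $B$-block of $F_{0}$
takes values in $u_{B}^{\perp}$. Let $\varphi_{1}$ and $\varphi_{2}$ be its
components along $\bk\times u_{B}$ and $\bk$. The linear part of the block is
$\omega b_{B}+P_{u_{B}}(\Delta\times\tau)$, so the gradients in $(\omega,\tau)$
are
\begin{equation}
\label{eq:grads}
\nabla\varphi_{1}(0)=(\pm\alpha_{B},\pm\beta_{B}\bk),\qquad
\nabla\varphi_{2}(0)=(0,\bk\times\Delta).
\end{equation}
They are orthogonal. By \eqref{eq:ab} the first has length at least
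$\max(\alpha_{B},\beta)$, and the second has length $\beta$. We distinguish two
cases, using a large absolute constant $C_{*}$ that is fixed in the first.

\emph{Case 1: $\alpha>C_{*}\max(\alpha_{B},\beta)$.}
Let $\hat b=b/\alpha$, and replace $\omega$ by
$x'=\omega+\hat b^{\top}\Psi(\tau)/\alpha$. This is a chart, since
$\norm{\Psi}_{\infty}\le C\alpha$. Then $F_{0}=x'b+\Psi_{1}(\tau)$, where
$\Psi_{1}=\Psi-\hat b\,\hat b^{\top}\Psi$ is orthogonal to $b$. Thus
$|F_{0}|\asymp\alpha|x'|+|\Psi_{1}(\tau)|$, and
$\norm{\Psi_{1}}_{\infty}\le C\beta$. The $B$-blocks of $\Psi_{1}$ and $\Psi$
differ by at most $(\alpha_{B}/\alpha)\norm{\Psi}_{\infty}\le C\beta/C_{*}$ on the
complex ball, and so do their derivatives at $0$. By \eqref{eq:ab},
$\beta_{B}\ge(1-9/C_{*})\beta$. For $C_{*}$ large, \eqref{eq:grads} therefore
shows that $\Psi_{1}'(0)$ has two singular values at least $\beta/2$. Its
restriction to any hyperplane then has norm at least $\beta/2$, so
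\cref{lem:elim} applies twice. This leaves a system in one variable.

\emph{Case 2: $\alpha\le C_{*}\max(\alpha_{B},\beta)$.}
Now $\norm{F_{0}}_{\infty}\le C\max(\alpha_{B},\beta)$, so \cref{lem:elim}
eliminates $\varphi_{1}$. On the complex zero set of $\varphi_{1}$ we have
$\alpha_{B}|\omega|\le\norm{\Psi}_{\infty}\le C\beta$, and also
$\beta|\omega|\le\beta$. Hence $\alpha|\omega|\le C\beta$ there, and the
restricted system has size at most $C\beta$. The gradient of $\varphi_{2}$ is
tangent to this zero set and has length $\beta$, so we may eliminate
$\varphi_{2}$ as well. We obtain \eqref{eq:normal} with $x\in\R^{4}$ and
$y\in\R^{2}$. Near $0$, the surface $\{x=0\}$ is $\{E_{A}=E_{B}=0\}$.

By \cref{lem:forms} and \cref{lem:anchors}(a),(b), the family $\Gamma$ maps into
this surface, and its $y$-coordinates form a chart of $\R^{2}$. After this change
of the $y$-variables, the remaining system is comparable in absolute value to
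$D_{\mu}$ at the motion $\Gamma(y)$. We may therefore replace it in
\eqref{eq:normal} by $F=(w_{X}\,e_{X}\circ\Gamma)_{X}$. Applying
\cref{lem:anchors}(c) to the block of largest size gives \eqref{eq:Q} for $F$.
\end{proof}

\section{The barrier inequality}
\label{sec:barrier}

The pointwise bound $D_{\mu}(\xi)\ge c\sqrt{\lmin}\,\Gnorm{\xi}$ cannot hold on a
ball of uniform radius, because two nearby poses can produce the same image
(\cref{sec:sharp}). We show that it holds somewhere along every path. A \emph{path
to radius $r$} is a continuous real path from $0$, stopped when its norm first
equals $r$.

\begin{lemma}[Bernstein inequality; cf.~\cite{fn,ry}]
\label{lem:bernstein}
Let $\varphi$ be bounded and holomorphic in the unit disc, and suppose that
$P(\zeta,\varphi(\zeta))=0$ for a nonzero polynomial $P$ of degree at most $m$.
Then $|\varphi'(0)|\le C_{m}\sup_{0\le\zeta<1}|\varphi(\zeta)|$.
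\end{lemma}

\begin{proof}
Otherwise there are such functions $\varphi_{j}$ with supremum $1$ on $[0,1)$ and
$|\varphi_{j}'(0)|\to\infty$. Normalize their polynomials and pass to a
subsequence with $P_{j}\to P\ne0$. Choose $a\in(0,1)$ so that the leading
coefficient of $P(\zeta,w)$ in $w$ has no zero on $|\zeta|=a$. There is then
$b>1$ such that $P$ has no zero on the torus $|\zeta|=a$, $|w|=b$. The same holds
for $P_{j}$ when $j$ is large, so $|\varphi_{j}|\ne b$ on the circle
$|\zeta|=a$. Since $|\varphi_{j}(a)|\le1$, we get $|\varphi_{j}|<b$ on the whole
circle. Cauchy's estimate gives $|\varphi_{j}'(0)|\le b/a$, a contradiction.
\end{proof}

\begin{lemma}[Barriers in one and two variables]
\label{lem:low}
Let $F$ be a system in one variable, or a system in two variables satisfying
\eqref{eq:Q}. Let $s_{-}=\min_{|y|=1}|F'(0)y|$. For $0<r\le c$, every path to
radius $r$ contains a point at which $|F|\ge c\,s_{-}r$. In the two-variable case,
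if $M=\norm{F}_{\infty}>0$ and $s=\norm{F'(0)}$, then for real $y$
\begin{equation}
\label{eq:outer}
|F(y)|\ge s|y|\qquad\text{whenever}\quad Cs/M\le|y|\le c .
\end{equation}
\end{lemma}

\begin{proof}
\emph{One variable.}
Take the component of $F$ with the largest derivative at $0$. Its real graph is
semialgebraic of bounded complexity and has empty interior. It therefore satisfies
a nonzero polynomial equation of bounded degree, which persists on the complex
disc. The path covers $[0,r]$ or $[-r,0]$. Apply \cref{lem:bernstein} to this
component at $y=\pm r\zeta$.

\emph{Two variables, large radii.}
By \eqref{eq:Q}, Taylor's theorem and Cauchy's estimates, for real $|y|\le c$,
\[
|F(y)|\ge(c'M-s)|y|^{2}-s|y|-CM|y|^{3}\ge\tfrac12c'M|y|^{2}-2s|y| .
\]
This proves \eqref{eq:outer}. For $r\ge Cs/M$ the endpoint of the path is then the
required point.

\emph{Two variables, small radii.}
We may assume $s_{-}>0$. Let $\varrho$ be the radius of the system and put
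$a=\varrho s/M$, which is at most $1$ by Cauchy's estimate. For complex
$|y|<\varrho/2$ we have
\begin{equation}
\label{eq:inner}
|F(y)-F'(0)y|\le CM|y|^{2}.
\end{equation}
On this ball the system $\tilde F(y)=F(ay)$ thus has size at most $Cas$, while
$\norm{\tilde F'(0)}=as$. \Cref{lem:elim} gives a chart $(x,y')$ in which
$|\tilde F|\asymp as|x|+|F_{1}(y')|$, where $F_{1}$ has one variable and
$|F_{1}'(0)|\ge as_{-}$. At the end of a path to radius $r'\le c$, either
$|x|\ge cr'$ or $|y'|\ge cr'$. In the second case apply the one-variable result to
the $y'$-coordinate of the path. In both cases $|\tilde F|\ge c\,as_{-}r'$
somewhere on the path. This is the claim for $F$ at all radii $r\le cs/M$.

For $cs/M<r<Cs/M$, stop the path at radius $cs/M$. This loses only a uniform
factor.
\end{proof}

\begin{theorem}[Barrier inequality]
\label{thm:barrier}
For every scene $\mu$ and every $0<r\le r_{0}$, every path in $O$ to radius
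$\Gnorm{\xi}=r$ contains a point $\xi$ with
\[
D_{\mu}(\xi)\ge c\,\sqrt{\lmin}\;r .
\]
\end{theorem}

\begin{proof}
\emph{Reading $\lmin$ from the normal form.}
Let $\Theta$ be the chart of \cref{prop:normal}, and let $y^{\perp}$ denote the
component of $y$ orthogonal to $\ker F'(0)$. Letting $\xi$ tend to $0$ along rays
in \eqref{eq:normal} gives
\[
(\xi^{\top}H\xi)^{1/2}\asymp\sum_{i}M_{i}|x_{i}|+|F'(0)y|
\qquad\text{for }(x,y)=\Theta'(0)\xi .
\]
Hence $\Theta'(0)$ maps $\ker H$ onto $\{0\}\times\ker F'(0)$, and the
$G$-distance from $\xi$ to $\ker H$ is $\asymp|x|+|y^{\perp}|$. The left side is
at least $\sqrt{\lmin}$ times this distance. Therefore
\begin{equation}
\label{eq:read}
M_{i}\ge c\sqrt{\lmin},\qquad |F'(0)y|\ge c\sqrt{\lmin}\,|y^{\perp}| .
\end{equation}
For $\xi\in O$ the distance to $\ker H$ is $\Gnorm{\xi}$. Since
$\Theta(\xi)=\Theta'(0)\xi+O(|\xi|^{2})$, the actual coordinates
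$(x,y)=\Theta(\xi)$ satisfy
\begin{equation}
\label{eq:slice}
|x|+|y^{\perp}|\asymp|x|+|y|\asymp\Gnorm{\xi}\qquad\text{for }\xi\in O\text{ near }0 .
\end{equation}

\emph{If $F'(0)=0$,} then $y^{\perp}=0$. By \eqref{eq:normal}, \eqref{eq:read} and
\eqref{eq:slice}, the endpoint of the path has the required property.

\emph{If $F'(0)$ is injective,} then $s_{-}\ge c\sqrt{\lmin}$. At the endpoint,
either $|x|\ge cr$, which suffices, or $|y|\ge cr$. In the latter case apply
\cref{lem:low} to the $y$-coordinate of the path.

\emph{Otherwise} $F$ has two variables, satisfies \eqref{eq:Q}, and $F'(0)$ has
rank one. With $s$ and $M$ as in \cref{lem:low}, we have
$|F'(0)y|=s|y^{\perp}|$ and $s\ge c\sqrt{\lmin}$. Let $\xi\in O$ be near $0$. By
\eqref{eq:slice}, either $|x|\ge c\Gnorm{\xi}$, or
$|y^{\perp}|\asymp|y|\asymp\Gnorm{\xi}$. In the latter case
$|F(y)|\ge cs\Gnorm{\xi}$ holds when $\Gnorm{\xi}\le cs/M$, by \eqref{eq:inner},
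and when $\Gnorm{\xi}\ge Cs/M$, by \eqref{eq:outer}. Thus
$D_{\mu}(\xi)\ge c\sqrt{\lmin}\,\Gnorm{\xi}$ outside a shell whose two radii have
uniformly bounded ratio. Every path to radius $r$ has a point outside this shell
with norm at least $cr$.
\end{proof}

\section{Stability radius}
\label{sec:stability}

Fix $\delta\in(0,1)$ and put
\[
\epsilon=K\sigma\sqrt{\log(12/\delta)/n}.
\]
We first bound the noise term of the loss relative to the reprojection distance.
The bound contains no logarithm of $n$ or of $\lmin$.

\begin{lemma}[Noise]
\label{lem:noise}
Assume (B2). Conditionally on any features in $\mathcal X$, with probability at
least $1-\delta/2$,
\begin{equation}
\label{eq:noise}
|\langle\tilde\eta,f(\xi)\rangle_{n}|\le C\epsilon\,\norm{f(\xi)}_{n}
\qquad\text{for all complex }\xi\text{ with }\Gnorm{\xi}<2r_{0}.
\end{equation}
\end{lemma}

\begin{proof}
Let $\vartheta\in\CC^{4}$ be $\Omega$ times the third row of $[R-I\;\;t]$, and let
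$a_{X}=(X,1)/(\Omega X_{3})\in[-1,1]^{4}$. Then
\begin{equation}
\label{eq:rational}
f_{X}=\frac{l_{X}}{1+a_{X}^{\top}\vartheta},\qquad
l_{X}=X_{3}^{-1}\,W^{1/2}\,[\,I_{2}\;\;-\pi(X)\,]\big((R-I)X+t\big).
\end{equation}
For small $r_{0}$ every entry of $\vartheta$ has modulus at most $\frac18$. The
stacked vector $l=(l_{X_{k}})_{k}$ then has $|l|\le\frac32\sqrt n\,\norm{f}_{n}$.
It is linear in $(R-I,t)$, so it lies in the complex span of at most twelve fixed
orthonormal vectors $b^{j}\in\R^{2n}$.

For a word $\mathsf w$ of length $|\mathsf w|\ge0$ in the letters $1,\dots,4$, let
$a_{k,\mathsf w}$ be the corresponding product of entries of $a_{X_{k}}$.
Expanding the denominator of \eqref{eq:rational} in a geometric series gives
\[
\Big|\sum_{k}\tilde\eta_{k}^{\top}f_{X_{k}}\Big|\le|l|\,S,\qquad
S=\sum_{\mathsf w}8^{-|\mathsf w|}\sum_{j}
\Big|\sum_{k}a_{k,\mathsf w}\,\tilde\eta_{k}^{\top}b^{j}_{k}\Big| .
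\]
The variable $S$ does not depend on $\xi$. Each innermost sum is sub-Gaussian with
parameter $K\sigma$, and $\sum_{\mathsf w}8^{-|\mathsf w|}=2$. By Minkowski's
inequality, $(\E S^{m})^{1/m}\le CK\sigma\sqrt m$ for $m\ge1$. Markov's inequality
with $m=\log(12/\delta)$ gives $S\le C\epsilon\sqrt n$ with probability at least
$1-\delta/12$.
\end{proof}

Let $U=\{\xi\in O:\Gnorm{\xi}\le r_{0}\}$. The \emph{basin} $\mathcal B_{n}$ is
the connected component of $0$ in
\[
\{\xi\in U:\ L_{n}(\xi)\le L_{n}(0)+\epsilon^{2}\}.
\]
A continuous descent in $U$ that starts in the basin stays in it. Write
$\Hnorm{\xi}^{2}=\xi^{\top}H_{n}\xi$. Let $\bar\xi_{n}\in O$ solve
$H_{n}\bar\xi_{n}=-\frac1n\sum_{k}J_{k}^{\top}W\eta_{k}$. This is the average of
the influence functions of~\cite[Theorem~1]{fky}, formed with the empirical
curvature.

\begin{theorem}[Stability radius]
\label{thm:stability}
There are constants $c_{1},C_{1},C_{2},C_{3}$, depending only on $\Omega$, $G$ and
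$W$, with the following property. Under \cref{as:reg}, let
$n\ge8\kappa\log(12/\delta)$. Then with probability at least $1-\delta$ both of
the following hold.
\begin{enumerate}
\item[(i)] If $n\ge C_{2}K^{2}\sigma^{2}\lmin^{-1}\log(12/\delta)$, then
\begin{equation}
\label{eq:radius}
\sup_{\xi\in\mathcal B_{n}}\Gnorm{\xi}\le
C_{1}K\sigma\sqrt{\frac{\log(12/\delta)}{n\,\lmin}},
\end{equation}
and $\mathcal B_{n}$ contains a root $\hat\xi_{n}$ that is a local minimizer of
$L_{n}$ on $O$.
\item[(ii)] If moreover $n\ge C_{3}K^{2}\sigma^{2}\lmin^{-2}\log(12/\delta)$, then
$\hat\xi_{n}$ is the only root with $\Gnorm{\xi}\le c_{1}\sqrt{\lmin}$, and
\[
\Hnorm{\hat\xi_{n}}\le C_{1}\epsilon,\qquad
\Hnorm{\hat\xi_{n}-\bar\xi_{n}}\le C_{1}\frac{\epsilon}{\lmin}\,\Hnorm{\hat\xi_{n}} .
\]
\end{enumerate}
For deterministic features the same holds with $H=H_{n}$ and no condition
involving $\kappa$.
\end{theorem}

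\begin{proof}
\emph{Empirical curvature.}
The matrix Chernoff bound~\cite[Theorem~1.1 and Remark~5.3]{tropp} states that a
sum of independent $d\times d$ matrices $0\preceq Y_{k}\preceq\kappa I$ with total
mean $nI$ has an eigenvalue below $n/2$ with probability at most
$d\,e^{-n/(8\kappa)}$. Apply it to the forms $J_{k}^{\top}WJ_{k}$ on $O$, in an
$H$-orthonormal basis. These forms vanish on $\ker H$, so with probability at
least $1-\delta/2$ we have $\frac12H\preceq H_{n}\preceq\kappa H$. The empirical
scene then has observable subspace $O$ and smallest observable eigenvalue at least
$\lmin/2$. This is the only use of $\kappa$. From now on we work on the
intersection of this event with \eqref{eq:noise}. With
$N(\xi)=\langle\tilde\eta,f(\xi)\rangle_{n}$,
\begin{equation}
\label{eq:basic}
L_{n}(\xi)-L_{n}(0)=\tfrac12D_{n}(\xi)^{2}-N(\xi)
\ge\tfrac12D_{n}(\xi)^{2}-C\epsilon D_{n}(\xi).
\end{equation}

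\emph{Localization.}
By \eqref{eq:basic}, the basin lies in the component of $0$ of a set
$\{\xi\in U:D_{n}(\xi)<C'\epsilon\}$. This set is open in $U$, so its components
are path connected. Apply \cref{thm:barrier} to the empirical scene with
$r=C_{1}\epsilon/\sqrt{\lmin}$. We take $C_{1}$ so large that the barrier is at
least $C'\epsilon$, and then $C_{2}$ so large that $r<r_{0}$. No path in the
component reaches radius $r$, which proves \eqref{eq:radius}.

The basin is compact, so $L_{n}$ has a minimizer $\hat\xi_{n}$ on it. This point is
interior to $U$, and $L_{n}(\hat\xi_{n})<L_{n}(0)+\epsilon^{2}$. A small ball of
$O$ around it therefore lies in the basin, so it is a local minimizer. This
proves~(i).

\emph{Uniqueness.}
On $U$ the second derivatives of the $f_{X}$ are uniformly bounded. By
\eqref{eq:noise}, $|N'(0)\xi|\le C\epsilon\Hnorm{\xi}$, and by Cauchy's estimates
$\norm{N''}\le C\epsilon$ on $U$. Let $\xi\in O$ have
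$\Gnorm{\xi}\le c_{1}\sqrt{\lmin}$. Since $\lmin\le C$, this ball lies in $U$ for
small $c_{1}$. We have $\Gnorm{\xi}^{2}\le\sqrt2\,c_{1}\Hnorm{\xi}$. For small
$c_{1}$, both $f(\xi)$ and $f'(\xi)\xi$ are thus within $\frac15\Hnorm{\xi}$ of
$f'(0)\xi$, whose norm is $\Hnorm{\xi}$. Hence
\[
L_{n}'(\xi)\xi=\langle f(\xi),f'(\xi)\xi\rangle_{n}-N'(\xi)\xi
\ge\tfrac12\Hnorm{\xi}^{2}-C\epsilon\Hnorm{\xi}.
\]
All roots in the ball therefore lie in the ellipsoid
$\mathcal E=\{\xi\in O:\Hnorm{\xi}\le2C\epsilon\}$. For large $C_{3}$ the ball
contains both $\mathcal E$ and $\hat\xi_{n}$.

For $\xi\in\mathcal E$ and $w\in O$ we have $\norm{f(\xi)}_{n}\le C\epsilon$,
$\Gnorm{w}^{2}\le2\Hnorm{w}^{2}/\lmin$, and
\[
\norm{(f'(\xi)-f'(0))w}_{n}\le C\Gnorm{\xi}\Gnorm{w}\le C(\epsilon/\lmin)\Hnorm{w}.
\]
Insert these bounds in
$L_{n}''[w,w]=\norm{f'w}_{n}^{2}+\langle f,f''[w,w]\rangle_{n}-N''[w,w]$ to get
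\begin{equation}
\label{eq:hess}
\big|L_{n}''(\xi)[w,w]-\Hnorm{w}^{2}\big|\le C(\epsilon/\lmin)\Hnorm{w}^{2}.
\end{equation}
For large $C_{3}$ the loss is strictly convex on $\mathcal E$, so the root is
unique.

\emph{Linear term.}
For $w\in O$ we have $L_{n}'(0)w=-w^{\top}H_{n}\bar\xi_{n}$ and
$L_{n}'(\hat\xi_{n})w=0$. Thus
$w^{\top}H_{n}\bar\xi_{n}=\int_{0}^{1}L_{n}''(s\hat\xi_{n})[\hat\xi_{n},w]\,ds$,
and \eqref{eq:hess} gives the last claim.
\end{proof}

The basin is defined through the true pose, as is the root in~\cite{fky}. The
barrier inequality also gives a statement about poses computed from the data. In
it, poses are $4\times4$ matrices and $\norm{\cdot}_{F}$ is the Frobenius norm.

\begin{corollary}[A bounded list attains the radius]
\label{cor:list}
There are an absolute constant $N_{0}$ and a uniform $c_{0}>0$ with the following
property, after enlarging $C_{1}$ and $C_{2}$. Let $H$ be invertible and assume the
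hypotheses of \cref{thm:stability}(i). Suppose that we are given $\epsilon$ and a
pose $g_{0}$ with $\norm{g_{0}^{-1}g^{*}-I}_{F}\le c_{0}$. Then the data determine
at most $N_{0}$ poses, one of which is within the radius \eqref{eq:radius} of
$g^{*}$ with probability at least $1-\delta$.
\end{corollary}

\begin{proof}
For small $c_{0}$, the set $\mathcal U=\{g:\norm{g_{0}^{-1}g-I}_{F}\le c_{0}\}$
contains $g^{*}$ and lies in $\exp(U)$. Let $\tilde g$ minimize the loss on
$\mathcal U$. By \eqref{eq:basic}, $D_{n}\le C\epsilon$ at $\tilde g$. Put
$p_{k}=\tilde g^{-1}X_{k}$ and
\[
\mathcal C=\Big\{g\in\mathcal U:\
\frac1n\sum_{k}\frac{|p_{k}\times g^{-1}X_{k}|^{2}}{|p_{k}|^{4}}\le C'\epsilon^{2}\Big\}.
\]
As in \cref{lem:forms}, the $k$th summand is comparable to
$|\pi(g^{-1}X_{k})-\pi(p_{k})|^{2}$. For a suitable uniform $C'$, the set
$\mathcal C$ thus contains $g^{*}$, and $D_{n}\le C\epsilon$ on it. It is defined
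by a fixed number of polynomials of fixed degree in twelve variables. It therefore
has at most $N_{0}$ components, each path connected~\cite{bcr}. Output one pose
from each component. \Cref{thm:barrier} bounds the component containing $g^{*}$,
as in the proof of \eqref{eq:radius}.
\end{proof}

\section{Sharpness of the thresholds}
\label{sec:sharp}

In this section $G=I_{6}$, $W=I_{2}$, the noise is
$\mathcal N(0,\sigma^{2}I_{2})$, and $\sigma$ and $\delta$ are fixed.

\begin{theorem}[Lower bounds]
\label{thm:sharp}
There are two one-parameter families of scenes along which $\lmin\to0$. Each scene
is uniform on three points, with $\kappa=3$, invertible $H$ and a common $\Omega$.
The following hold along every sequence with $n\to\infty$ and $\lmin\to0$.
\begin{enumerate}
\item[(a)] In the first family, with asymptotic probability at least $\frac12$,
the loss has two distinct global minimizers of norm
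$O_{P}(\sqrt{\lmin}+n^{-1/4})$. If $n\lmin^{2}\to\infty$, this probability tends
to one. If $n\lmin^{2}\to0$, then these minimizers and the whole basin have norm
$o_{P}(1/\sqrt{n\lmin})$, whereas $|\bar\xi_{n}|$ has exact order
$1/\sqrt{n\lmin}$ in probability.
\item[(b)] In the second family there are $r_{*},C>0$ such that, for every $T>0$,
\[
\liminf\ \PP\Big(\text{no root has }|\xi|\le
\min\big\{r_{*},\,T\sigma/\sqrt{n\lmin}\big\}\Big)
\ge\PP\big(|\mathcal N(0,1)|>CT\big).
\]
\end{enumerate}
\end{theorem}

By (a), the uniqueness radius cannot exceed the order $\sqrt{\lmin}$. For
$n\ll\lmin^{-2}$, uniqueness fails even inside the stability radius, and the
average influence does not approximate the error. By (b), the radius
\eqref{eq:radius} and the threshold $\sigma^{2}\lmin^{-1}\log(12/\delta)$ are
optimal up to constants: take $T=c\sqrt{\log(1/\delta)}$ with $\delta$ small. In
particular, if $n\lmin\to0$, then with probability tending to one the fixed ball
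of radius $r_{*}$ contains no root.

\begin{proof}
\emph{A fold.}
Let $A=(2,0,4)$, $B=(-2,0,4)$ and $P=(0,2,2)$. Let $\Pi:\SE\to\R^{6}$ send a pose
to the three image points. A rigid velocity field that fixes the images of $A$ and
$B$ has velocities $aA$ and $bB$ there, with $(aA-bB)\cdot(A-B)=0$. These
velocities determine the field up to a rotation about the line $AB$. Such fields
therefore form a plane. It is spanned by that rotation and by
$p\mapsto(5-p_{3},0,p_{1})$.

The second field moves the image of $P$ with velocity $(\frac32,0)$. The rotation
by $\theta$ about $AB$ takes $P$ to
$2(0,\cos\theta+\sin\theta,2-\cos\theta+\sin\theta)$, whose image is
$(0,1-\theta^{2}+O(\theta^{3}))$. So $\Pi'$ has rank five at the identity, and the
second derivative of $\Pi$ along its kernel is not in its range. By the implicit
function theorem and the Morse lemma with parameters, there are smooth local
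coordinates on source and target in which
\[
\Pi(x)=(x_{1},\dots,x_{5},x_{6}^{2}).
\]
The first family consists of these three points, seen from the true pose
$x=(0,\dots,0,s)$ with $s\downarrow0$. It has $\lmin\asymp s^{2}$.

\emph{Proof of (a).}
Let $\bar z\in\R^{6}$ collect the sample means of the measurements of the three
points. Up to a constant, the loss is a weighted squared distance from $\Pi$ to
$\bar z$, with weights tending to $\frac16$. In the target coordinates, $\bar z$
is
\[
\bar y=(0,\dots,0,s^{2})+n^{-1/2}Y_{n},
\]
where $Y_{n}$ converges in law to a nondegenerate centered Gaussian vector. If
$\bar y_{6}>0$, the two points
$(\bar y_{1},\dots,\bar y_{5},\pm\sqrt{\bar y_{6}})$ fit $\bar z$ exactly and are
global minimizers. This event has asymptotic probability at least $\frac12$, and
its probability tends to one if $ns^{4}\to\infty$. Both points are within
$O_{P}(s+n^{-1/4})$ of the true pose.

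On the basin, $|\Pi-\bar z|=O_{P}(n^{-1/2})$. Inside the coordinate neighborhood
this gives $|x|=O_{P}(s+n^{-1/4})$. Since the basin is connected, it stays in that
neighborhood with probability tending to one. If $ns^{4}\to0$, then
$s+n^{-1/4}=o(1/(s\sqrt n))$. On the other hand, given the features,
$\bar\xi_{n}$ is centered Gaussian with covariance $\sigma^{2}H_{n}^{-1}/n$, and
$\frac12H\preceq H_{n}\preceq3H$ with probability tending to one. So its norm has
exact order $1/\sqrt{n\lmin}$.

\emph{Proof of (b).}
Fix one scene of the first family, with loss $L_{n}$ and curvature $H_{0}$. Apply
\cref{thm:stability}(ii) to it, with failure probability $1/n$. With probability
tending to one, $L_{n}$ has exactly one root $(\hat\rho,\hat\phi)$ in a ball of
fixed radius $r_{*}$. Moreover $\sqrt n\,(\hat\rho,\hat\phi)/\sigma$ converges in
law to $\mathcal N(0,H_{0}^{-1})$.

The second family consists of the dilations of this scene about the camera center
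by $Z\ge1$. The translation part of $\exp(-\xi)$ is linear in $\rho$, so the loss
of the dilated scene is $L_{n}(\rho/Z,\phi)$. Its smallest eigenvalue is
comparable to $Z^{-2}$. Its only possible root in the ball of radius $r_{*}$ is
$(Z\hat\rho,\hat\phi)$, which has norm at least $c|\hat\rho_{1}|/\sqrt{\lmin}$.
The claim follows from the limit law of $\hat\rho_{1}$.
\end{proof}

\begin{remark}[The leverage term and the list are needed]
Take three points with invertible curvature. Give the third mass $1/\kappa$, with
$\kappa\ge3$, and split the rest equally. With probability $(1-1/\kappa)^{n}$ the
third point is never observed. The basin then contains rotations about the line
through the other two and reaches the boundary of $U$, however small $\sigma$ is.
So $n\gtrsim\kappa\log(1/\delta)$ is necessary for \eqref{eq:radius}. In the fold
example, the poses $x_{6}=\pm s$ produce identically distributed data. So the list
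in \cref{cor:list} cannot be replaced by a single pose.
\end{remark}

\begin{remark}[Smoothness alone does not suffice]
\label{rem:generic}
Consider $n$ Gaussian observations of the map
$f(\xi)=(s\xi_{1},\,s\xi_{2}+\xi_{1}\xi_{2})$ on $\R^{2}$, with true parameter $0$.
Its derivatives are bounded near $0$, $\kappa=1$ and $\lmin=s^{2}$. Take
$n=\sigma^{2}\lmin^{-2}$, so that $\sigma/\sqrt{n\lmin}=s$. The sample mean is
$s^{2}(Y_{1},Y_{2})$, with $Y_{1},Y_{2}$ independent standard Gaussians. A
stationary point either fits the mean exactly or has $\xi_{1}=-s$. In the second
case the Hessian has determinant $-s^{4}Y_{2}^{2}<0$. The only local minimizer is
therefore $s\,(Y_{1},Y_{2}/(1+Y_{1}))$. Its norm exceeds $Ts$ with probability of
order $1/T$ for large $T$. Thus the conclusion of \cref{thm:stability}(i) fails
for this model, for small fixed $\delta$ and all small $s$, even at
$n=\sigma^{2}\lmin^{-2}$. The obstruction is a quadratic part $\xi_{1}\xi_{2}$
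that dominates the linear part and yet vanishes in some direction.
\Cref{lem:anchors} rules this out for a camera.
\end{remark}

\section{Discussion and limitations}
\label{sec:discussion}

Between the two thresholds, the curvature still bounds the size of the error, but
it need not describe the error. A degeneracy test based on $\lmin$ is justified in
this range. Attributing the error to individual features through their influence,
as the index of~\cite{fky} does, requires the larger sample size in the worst
case.

Four limitations should be noted. First, the results are local. They concern the
basin of the true pose, or a bounded list, and by \cref{thm:sharp} the loss can
have other equally good minimizers. Second, the thresholds are optimal in the worst
case over scenes, and particular scenes may need fewer features. Third, we have not
computed the constants, and our proof of \cref{lem:bernstein} is by compactness. We
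report no experiments. Fourth, for singular $H$ our roots are stationary points of
the loss on $\exp(O)$, whereas \cite{fky} projects the left-trivialized score onto
$O$. The two equations differ by the differential of the exponential map, and they
have the same solutions near $0$ when $H$ is invertible. As in~\cite{fky}, the map
points are exact and the camera is calibrated.

\section{Conclusion}

For the perspective camera, the stability radius $\sigma/\sqrt{n\lmin}$ holds from
$n\asymp\kappa+\sigma^{2}/\lmin$ on. Local uniqueness and the influence expansion
hold from $n\asymp\kappa+\sigma^{2}/\lmin^{2}$ on. Neither exponent can be lowered.
The first threshold comes from a barrier inequality that holds with the same
constants for all scenes, including those arbitrarily close to a critical
configuration.

\end{document}
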